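\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\nn}{\mathsf n}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The Renormalization Group Fixed Point of the Many-State\\ Hierarchical Random Energy Model for $1/2<\sigma<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We identify the renormalization group fixed point of the ideal glass transition in the Gaussian hierarchical random energy model, for decay exponents $1/2<\sigma<1$ and a sufficiently large number of states per site. The fixed point is a non-Gaussian solution of a quadratic integral equation. It is unique in a convexity class and has exactly one unstable direction. We prove that the rescaled energy distribution of a typical sample converges to it at the critical temperature, and to its exponential tilts in the critical window. As consequences we obtain the exact asymptotics of the entropy at the transition, with a universal amplitude function, and Poisson statistics for the lowest levels.
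\end{abstract}

\maketitle

The theory of a critical point rests on the renormalization group (RG) fixed point that controls it. For ferromagnets, non-Gaussian fixed points were constructed rigorously on Dyson's hierarchical lattice \cite{dyson,BS}. For the ideal glass transition, whose prototype is the random energy model (REM) \cite{derrida}, real space schemes have relied on approximations \cite{CBTT}. With this problem in view, Castellana, Decelle, Franz, M\'ezard and Parisi placed the REM on Dyson's lattice \cite{HREM}. They gave perturbative and numerical evidence for an entropy crisis, with a non-classical exponent and Poissonian low-lying levels. Their recursion acts on the whole random spectrum of a sample, and they did not extract a fixed point from it. Castellana later proved that the free energy exists and self-averages, and bounded a possible transition temperature from above \cite{castellana}. We know of no earlier derivation of a critical scaling limit for this model.

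In this letter we find a deterministic RG equation for the model and construct its fixed point for every $1/2<\sigma<1$, without any expansion in $\sigma$. We then prove that the disordered system flows to this fixed point if the energies are Gaussian and the number $Q$ of states per site is large enough. The number $Q$ stays fixed in the thermodynamic limit, and the scaling limit does not depend on it.

The model has $N=2^k$ sites, each with $Q$ states. Put $g=2^{1-\sigma}$, $H_0[S]=\epsilon_0[S]$ and
\[
H_{k+1}[S',S'']=H'_k[S']+H''_k[S'']+\epsilon_{k+1}[S',S''].
\]
Here $H_k'$ and $H_k''$ are independent copies of $H_k$, and the $\epsilon_k[S]$ are independent centered Gaussians of variance $g^k$. For $Q=2^{2^{k_0}}$ this is, up to the unit of energy, the Gaussian Ising model of \cite{HREM} with its lowest $k_0$ levels switched off. We always assume $1/2<\sigma<1$, that is, $1<g<\sqrt2$.

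Let $G(S)=e^{-\beta H_k[S]}/Z_k$ be the Gibbs measure, $\langle\cdot\rangle$ its average, and $\E$ the disorder average. Let $\gamma_v$ be the centered Gaussian density of variance $v$. We define
\[
w=w_k(\beta)=\tfrac12\beta^2g^{k+1},\qquad X(S)=-\frac{\log G(S)}{w},\qquad
f_{k,\beta}(x)=\big\langle\gamma_{1/w}(x-X)\big\rangle .
\]
Thus $X\ge0$ is the energy, measured from the free energy of the sample in units of order $N^{1-\sigma}$. The random density $f_{k,\beta}$ is its Gibbs distribution, smoothed on a vanishing scale. With $\nn[f]=f/\!\int\! f$, the RG map is
\begin{equation}\label{RG}
Tf=\nn[B(f,f)],\qquad B(f,\tilde f)(x)=g\,\mathbf 1_{x\ge0}\,(f*\tilde f)(gx+1).
\end{equation}
The energies of the two halves add, the new interaction subtracts one unit, and states whose Gibbs weight would exceed one are absent. The map resembles the Derrida--Retaux recursion \cite{DR}, except that negative values are discarded rather than moved to zero. A related convolution and selection operator is studied through log-concavity in \cite{CPS}.

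Let $\cC$ be the class of functions $e^{-V}\mathbf 1_{x\ge0}$, integrable or not, with $V'$ Lipschitz and with nonnegative, nonincreasing \emph{curvature} $\kappa=V''$. Write $\|h\|_a=\int e^{a|x|}|h|\,dx$ and $\|h\|=\|h\|_0$, and let $L_a$ be the corresponding space.

\begin{theorem}\label{fixed}
Let $1/2<\sigma<1$. Exactly one probability density $f_*\in\cC$ satisfies $Tf_*=f_*$. It jumps at the origin and decays faster than any exponential. For every probability density $f\in\cC$ there are numbers $t_n$ with $\|\nn[e^{-t_nx}T^nf]-f_*\|\to0$. On each $L_a$, $a>0$, the derivative of $T$ at $f_*$ has the simple eigenvalue $g$, and the rest of its spectrum lies in a disc of radius less than one.
\end{theorem}

\begin{theorem}\label{main}
Let $1/2<\sigma<1$. There is $Q_0(\sigma)$ such that for every $Q\ge Q_0$ there is $\beta_c\in(0,\infty)$ with
\begin{equation}\label{limit}
\lim_{k\to\infty}\E\,\big\|f_{k,\,\beta_c(1+t/w_k(\beta_c))}-\nn[e^{-tx}f_*]\big\|=0,
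\end{equation}
uniformly for $t$ in compact subsets of $\mathbb R$.
\end{theorem}

Let $\varphi=\lim 2^{-k}\E\log Z_k$, and let $s=\varphi-\beta\varphi'$ be the entropy density, with either one-sided derivative. Let $\mu(t)$ be the mean of $\nn[e^{tx}f_*]$.

\begin{theorem}\label{thermo}
Under the assumptions of Theorem \ref{main}:

(a) $s(\beta)=0$ exactly when $\beta\ge\beta_c$. As $\beta\uparrow\beta_c$, with $w_0=g\beta_c^2/2$,
\[
\frac{s(\beta)}{w_0\,\Sigma\big(w_0(1-\beta/\beta_c)\big)}\to1,\qquad
\Sigma(u)=\lim_{n\to\infty}(g/2)^n\mu(g^nu)=u^{\sigma/(1-\sigma)}\,\Theta(\log_gu).
\]
The function $\Theta$ is positive, continuous and $1$-periodic, and depends only on $\sigma$.

(b) After a sample-dependent shift, the lowest levels of $H_k$ converge in law to a Poisson process of intensity $\beta_ce^{\beta_cE}dE$.
\end{theorem}

We first study the integral equation and then the disordered system. Constants $c,C$ depend only on $\sigma$ unless stated otherwise. We put $m=1/(2-g)$, so that $gm+1=2m$. Four standard facts are used.
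\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{BL}.
\item[(F2)] Under a density $e^{-W}$ with $W''>0$, the variance of $h$ is at most the mean of $h'^2/W''$ \cite{BL}.
\item[(F3)] If log-concave densities converge weakly to a density that is $O(e^{-a_0|x|})$, they converge in $L_a$ for $a<a_0$ \cite{CS}.
\item[(F4)] A log-concave density of mean $\bar x$ and variance $v$ is at most $Cv^{-1/2}e^{-c|x-\bar x|/\sqrt v}$, with absolute constants \cite{KS}.
\end{itemize}

\textit{Monotonicity of the RG map}- Efron \cite{efron} showed that, for independent log-concave variables, conditioning on the sum preserves monotone functions. We need a second-order version.

\begin{lemma}\label{cvx}
Let $f=e^{-V}$ be a translate of a member of $\cC$, with $\kappa=+\infty$ to the left of its support. Put $f*f=e^{-\Phi}$ and $\pi_z(y)=f(y)f(z-y)e^{\Phi(z)}$. In the interior of the support of $f*f$:
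(i) $z\mapsto\int h\pi_z$ is convex for every convex $h:\mathbb R\to\mathbb R$;
(ii) $\Phi''$ is nonnegative and nonincreasing;
(iii) a pointwise increase of $\kappa$ does not decrease $\Phi''$.
\end{lemma}

\begin{proof}
Replace $\kappa$ by a mollification of $\min(\kappa,n)+1/n$. This preserves the order between curvatures. The conclusions pass to the limit, because the log-concave integrands converge almost everywhere and hence have uniformly exponential tails. So we may take $V$ smooth on $\mathbb R$, with $V''$ nonincreasing and bounded between positive constants, and $h$ of polynomial growth.

Assume (i). Then $\Phi'=\int V'\pi_z$ is concave, and $\Phi$ is convex by (F1). This gives (ii). Along the segment from $V$ to $\tilde V$, the derivative of $\Phi$ is $2\int(\tilde V-V)\pi_z$, which is convex if $\tilde V-V$ is. This gives (iii).

To prove (i), fix $z$ and write $\pi=\pi_z$. Adding a linear function to $V$, we may assume $\Phi'(z)=\int V'\pi=0$. With $\nu=\Phi''(z)$ and $q=V'^2-V''+\nu$,
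\[
\partial_z^2\int h\pi_z=\int h(z-y)\,q(y)\pi(y)\,dy .
\]
This vanishes for affine $h$, since $\pi_z$ has mean $z/2$. It therefore suffices to show that
\[
J(a)=\int(a-y)_+\,q\pi\,dy=\int(y-a)_+\,q\pi\,dy
\]
is nonnegative for all $a$. Let $y_0$ be the zero of $V'$. Jensen's inequality gives $y_0\le z/2$. On $[y_0,\infty)$ the function $q$ increases. There $J$ is concave on an initial interval, where $q<0$, and nonnegative afterwards. Hence we only need to treat $a\le y_0$.

Use the variable $x=a-y\ge0$, denote $d/dx$ by a dot, and put $[h]=\int_{y<a}h\pi$. The functions $\alpha=-V'(y)$ and $\omega=V'(z-y)$ are nonnegative, and $\dot\pi=-(\alpha+\omega)\pi$. Concavity gives $0\le x\dot\omega\le\omega$. Set
\[
A=[\alpha],\qquad \Omega=[\omega],\qquad \Xi=[x\dot\omega]\le\Omega ,
\]
so that $A+\Omega=\pi(a)$. Integrating the derivatives of $x\alpha\pi$ and $x\omega\pi$, we get
\begin{equation}\label{J}
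J(a)=[x(\alpha^2-\dot\alpha)]+\nu[x]=A-\Omega-\Xi+[x\omega^2]+\nu[x].
\end{equation}
We make three estimates.

First, $A\ge\Omega$. For $a=y_0$ this follows from $\int V'\pi=0$, the symmetry of $\pi$, and $V'\ge0$ on $[y_0,z-y_0]$. It extends to $a<y_0$ because $\alpha-\omega$ is nonincreasing in $y$ for $y\le z/2$.

Second, $\nu[x]\ge\Xi/2$. Indeed (F2) gives
\[
\nu=\int V''\pi-\mathrm{Var}_\pi V'\ \ge\ \int\frac{V''(y)V''(z-y)}{V''(y)+V''(z-y)}\,\pi\ \ge\ \frac12\int_{y<z/2}V''(z-y)\,2\pi(y)\,dy .
\]
Under the probability density $2\pi(y)\mathbf 1_{y<z/2}$, the nondecreasing function $V''(z-y)$ and the nonincreasing function $(a-y)_+$ have nonpositive covariance. The claim follows.

Third, $[x\omega^2]\ge\Omega\Xi/\pi(a)$. Let $\Omega_x,\Xi_x$ be the integrals defining $\Omega,\Xi$, restricted to $[0,x]$. Since $\pi\le\pi(a)$, we have $\Omega_x+\Xi_x\le\pi(a)\,x\omega$. Hence
\[
\frac{d}{dx}(\Omega_x\Xi_x)\le\pi\omega\,(\Omega_x+\Xi_x)\le\pi(a)\,x\omega^2\pi ,
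\]
and we integrate over $x\ge0$.

Inserting these estimates in (\ref{J}) gives $J(a)\ge(A-\Omega)\big(1-\frac{\Xi}{2(A+\Omega)}\big)\ge0$.
\end{proof}

\textit{Construction of the fixed point}- We prove Theorem \ref{fixed} in four steps. Multiplying $f$ by $e^{tx}$ multiplies $B(f,f)$ by $e^{t}e^{gtx}$. So $f\mapsto B(f,f)$ induces a map $\cR\kappa(x)=g^2\Phi''(gx+1)$ on curvatures. By Lemma \ref{cvx} it preserves $\cC$ and is monotone. It is continuous on each set $\{\kappa\le L\}$, which is compact for almost everywhere convergence.

\emph{Step 1: existence.} For a constant curvature $L\ge1$, the function $(f*f)(z)$ is an exponential times $e^{-Lz^2/4}\int_{-z/2}^{z/2}e^{-Ly^2}dy$. Since $z=gx+1\ge1$, this gives
\begin{equation}\label{super}
\cR L\le\tfrac12g^2L\,(1+Ce^{-L/5}).
\end{equation}
As $g^2<2$, we have $\cR L\le L$ for every large $L$. Fix such an $L$. Then $\cR^nL$ decreases to a fixed curvature $\kappa_+$.

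Since $g\neq1$, every fixed curvature has a unique exponential tilt for which $B(f,f)\propto f$, that is, $V'(x)=g\Phi'(gx+1)$. For $f\in\cC$,
\begin{equation}\label{score}
\Phi'(z)=\int V'\pi_z-\pi_z(0)<V'(z/2).
\end{equation}
At $x=m$ this gives $V'(m)<gV'(m)$, so $V'(m)>0$. If $V'$ had a finite limit $l>0$ at infinity, $\Phi'$ would have the same limit, forcing $l=gl$. Hence $V'\to\infty$. We normalize $f$ to a probability density, and then $B(f,f)=pf$ with $0<p<1$.

\emph{Step 2: an identity.} For any $f\in\cC$, with $z=gx+1$, define
\[
Kh(x)=\int h\pi_z,\qquad \psi_f(x)=(x-m)V'(x),\qquad \chi(x)=2m\,\pi_z(0).
\]
Integrate $\partial_y[(y-m)\pi_z(y)]$ over $[0,z]$, and use the symmetry of $\pi_z$ and (\ref{score}). This gives
\begin{equation}\label{ward}
\psi_{B(f,f)}=2K\psi_f-1+\chi .
\end{equation}
We claim that $\chi''>0$. Put $D=V'(z)-\Phi'(z)$, so that $\chi''=g^2\chi\,(D^2-\kappa(z)+\Phi''(z))$. By (\ref{score}),
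\[
D=\pi_z(0)+\int\big(V'(z)-V'(y)\big)\pi_z(y)\,dy .
\]
Since $\kappa\ge\kappa(z)$ on $[0,z]$, we get $D>z\kappa(z)/2$. Since $\pi_z'(y)\le(V'(z)-V'(y))\pi_z(y)$, we also get $D\ge\max\pi_z\ge1/z$. Thus $D^2>\kappa(z)/2$. Finally, $f(y)e^{\kappa(z)y^2/2}$ is log-concave on $[0,z]$, so (F1) gives $\Phi''(z)\ge\kappa(z)/2$. This proves the claim.

By (\ref{ward}) and Lemma \ref{cvx}(i), the closed subclass $\cC_*=\{f\in\cC:\psi_f\text{ is convex}\}$ is invariant. It contains the constant curvatures, and hence $\kappa_+$.

\emph{Step 3: the spectrum.} Let $f\in\cC_*$ be any normalized fixed point, and put $Pe=B(e,f)/p$. Then $P(hf)=(Kh)f$. So $f$ and $(x-m)f$ are eigenvectors, with eigenvalues $1$ and $g/2$. The total variation of the function $Pe$ is at most $C\|e\|$, and $P$ maps $L_a$ boundedly into $L_{ga}$. Therefore $P$ is compact on $L_a$, and its nonzero eigenvalues do not depend on $a>0$.

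Let $h^\circ$ denote $h$ minus its tangent at $0$. Iterating (\ref{ward}) and using Lemma \ref{cvx}(i), we obtain
\[
\sum_{n\ge0}\big((2K)^n\chi\big)^\circ\le\psi_f^\circ ,
\]
with nonnegative terms. Since $\psi_f^\circ f\in L_a$, we have $((2K)^n\chi)^\circ f\to0$ in $L_a$. The fixed point equation makes $V$ twice continuously differentiable, so $\chi''$ is continuous and positive. For $h\in C_c^\infty(0,\infty)$ the functions $C_h\chi\pm h$ are thus convex for some $C_h$. Hence $(2P)^n(hf)\to0$ modulo the span of $f$ and $xf$.

These vectors $hf$ are dense among the functions supported on $[0,\infty)$, which include the range of $P$. On the quotient by that span, an eigenfunctional with eigenvalue of modulus at least $1/2$ must therefore vanish. By compactness there are $\rho<1/2$, independent of $a$, and bounded functionals $\ell_0,\ell_1$ such that
\begin{equation}\label{spec}
\big\|P^ne-\ell_0(e)f-(g/2)^n\ell_1(e)(x-m)f\big\|_a\le C_a\rho^n\|e\|_a .
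\end{equation}
The derivative of $T$ at $f$ is $e\mapsto2Pe-f\int2Pe$, so it has the spectrum stated in the theorem.

\emph{Step 4: uniqueness.} For such a fixed point, the map
\[
\tilde f\mapsto\nn\big[e^{-g\ell_1(\tilde f-f)x}B(\tilde f,\tilde f)\big]
\]
is smooth near $f$ in $L_1$, because $B$ takes values in $L_g$. Its derivative at $f$ annihilates $f$ and $xf$ and equals $2P$ on the quotient. So $f$ attracts a neighborhood. Nearby curvatures in $\{\kappa\le L\}$, with $V(0)$ and $V'(0)$ matched, give nearby functions in $L_1$, since $V$ is convex and $V'\to\infty$. Thus every fixed curvature in $\cC_*$ is locally attracting for $\cR$.

Let $f_+$ be the fixed point of curvature $\kappa_+$. For $0<r\le1$, the function $f_r(x)=f_+(m+r(x-m))$ has its edge at $m-m/r\le0$, and $(f_r*f_r)(gx+1)\propto f_r(x)$ for $x\ge0$. Its restriction to $[0,\infty)$ lies in $\cC_*$ and has a curvature $\kappa_r\le L$. Lemma \ref{cvx}(iii) gives $\cR\kappa_r\ge\kappa_r$, which also holds for $\kappa_0=0$. So $\cR^n\kappa_r$ increases to a fixed curvature in $\cC_*$.

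By local attraction, this limit is locally constant in $r\in[0,1]$, hence constant. Therefore $\lim\cR^n0=\kappa_+=\lim\cR^nL$. Since $L$ can be arbitrarily large, monotonicity gives $\cR^n\kappa\to\kappa_+$ throughout $\cC$. This proves Theorem \ref{fixed}, with $f_*=f_+$.

\textit{Renormalization of the disordered system}- The true recursion is not uniformly close to (\ref{RG}). At every level a few blocks have an exceptionally low ground state and are frozen. We control them through an exact log-concavity property. Relabeling symmetry and convexity of $\log Z$ are combined in a related way in \cite{franz}, Lemma 6, which builds on work of Pei.

\begin{lemma}\label{lc}
Let $\mathcal E$ be an independent exponential variable of mean one. For any choice of the variances of the levels, $-\log G(S)+\mathcal E$ has a log-concave density under $\E\langle\cdot\rangle$.

Moreover, let $\phi$ be a probability density decaying faster than any exponential, and let $A\ge1$. There are $\delta,C>0$, depending on $\phi$ and $A$, such that $\E\|f_{k,\beta}-\phi\|\le\delta$ and $w\ge1/\delta$ imply
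\[
\sup_x\E f_{k,\beta}(x)+\E\langle e^{AX}\rangle+\E\|f_{k,\beta}\|_A^2\le C .
\]
\end{lemma}

\begin{proof}
The law of $G(S)$ does not depend on $S$. So, for any fixed $S_0$, the density is
\[
\E\sum_S e^{-x}\,\mathbf 1_{-\log G(S)\le x}=e^{-x}Q^N\,\mathbb P\big(\log Z_k+\beta H_k[S_0]\le x\big).
\]
The event is jointly convex in $x$ and the Gaussian energies, and (F1) applies.

If $\E\|f_{k,\beta}-\phi\|\to0$ and $w\to\infty$ along a sequence, the log-concave law of $X+\mathcal E/w$ tends weakly to $\phi$. By (F3) and (F4), its density and each of its exponential moments are eventually bounded. In particular $\E\langle\mathbf 1_{X\in I}\rangle\le C(|I|+1/w)$ for all intervals $I$. The stated bounds follow, using $\|f\|_A^2\le\|f\|_{2A}$.
\end{proof}

A change of temperature acts as an exponential tilt. For $A\ge1$, $|t|\le A$ and $w\ge2A$,
\begin{equation}\label{tilt}
\big\|f_{k,\beta(1+t/w)}-\nn[e^{-tx}f_{k,\beta}]\big\|\le C_Aw^{-1/2}\langle e^{2AX}\rangle .
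\end{equation}
Indeed, both functions are Gaussian mixtures with the weights $Ge^{-tX}/\langle e^{-tX}\rangle$. The first has variance $1/\tilde w$, where $\tilde w=w(1+t/w)^2$, and centers $X/(1+t/w)+\tilde w^{-1}\log\langle e^{-tX}\rangle$. The second has variance $1/w$ and centers $X-t/w$. Comparing term by term gives (\ref{tilt}).

From now on $P$ refers to $f_*$. There is $c>0$ such that
\begin{equation}\label{mass}
\int P^jf_{k,\beta}\ge c\qquad\text{for all $j$ and all samples.}
\end{equation}
To see this, note that $p^j\int P^j\delta_y$ is the probability that the chain $y\mapsto(y+\xi-1)/g$, with independent $\xi\sim f_*$, stays positive for $j$ steps. It is positive and nondecreasing in $y$. By (\ref{spec}), $\int P^j\delta_0\to\ell_0(P\delta_0)$. This limit is positive, because $\ell_0$ is a positive functional, $\ell_0(f_*)=1$, and $P\delta_0>0$ on $(0,\infty)$. Finally, $f_{k,\beta}$ has at least half of its mass on $[0,\infty)$.

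Put $\Lambda_j(f)=\nn[P^jf]-f_*$. This is the effect, $j$ levels higher, of one block placed among blocks that sit at the fixed point. The next lemma says that such effects add, even when one of them is large.

\begin{lemma}\label{step}
Let $f=f_{k+1,\beta}$, and let $f',f''$ be the densities of the two halves. Put $d'=\|f'-f_*\|$ and $d''=\|f''-f_*\|$. If $\E d'$ and $1/w_k$ are small enough, there is a random variable $\zeta\ge0$ with $\E\zeta^2\le Cw_k^{-1/2}$ such that, for all $j\ge0$,
\begin{equation}\label{add}
\|\Lambda_j(f)-\Lambda_{j+1}(f')-\Lambda_{j+1}(f'')\|\le C^{j+1}(d'd''+\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Write $w=w_k$, $\varepsilon=w^{-1/2}$ and $\gamma=\gamma_{1/(gw)}$. Define
\[
y_S=G'(S')G''(S'')e^{-\beta\epsilon_{k+1}[S]-w},\quad \xi_S=-\frac{\log y_S}w,\quad Y=\sum_Sy_S,\quad U=\sum_Sy_S\,\gamma(\cdot-\xi_S/g).
\]
Then $f$ is $U/Y$ translated by $\log Y/(gw)$. Given the two halves, the $y_S$ are independent. A Gaussian change of measure gives the exact formula
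\begin{equation}\label{intensity}
\E\Big[\sum_Sy_S\,\delta_{\xi_S}\,\Big|\,H_k',H_k''\Big]=h(\xi)\,d\xi,\qquad h(\xi)=(f'*f'')(\xi+1).
\end{equation}
We split $U$ into three parts.
\begin{itemize}
\item Terms with $\xi_S<-\varepsilon$ have $y_S>e^{\sqrt w}$. The probability that any exists is at most $e^{-\sqrt w}$.
\item Terms with $|\xi_S|\le\varepsilon$ have expected total weight at most $C\varepsilon$, since $\E h\le C$ by Lemma \ref{lc}.
\item The remaining sum has conditional mean $\bar U=(B(f',f'')\mathbf 1_{x>\varepsilon/g})*\gamma$. Its conditional variance at $x$ is at most $e^{-\sqrt w}\gamma(0)\bar U(x)$, and $\int(\E\bar U)^{1/2}\le C$ by Lemma \ref{lc}.
\end{itemize}
It follows that $\zeta=\varepsilon+\min(1,\|U-B(f',f'')*\gamma\|)$ satisfies $\E\zeta^2\le C\varepsilon$.

With $e'=f'-f_*$ and $e''=f''-f_*$, we have $B(f',f'')=p(Pf'+Pe'')+B(e',e'')$. The last term has norm at most $d'd''$. The others have total variation at most $C$, so convolution with $\gamma$ changes them by $O(\varepsilon)$. If $\zeta<1$, then $Y\le2$ and $\|Yf-U\|\le C\varepsilon Y|\log Y|\le C\varepsilon$. Thus
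\begin{equation}\label{lin}
\|Yf/p-Pf'-Pe''\|\le C(d'd''+\zeta)\qquad\text{when }\zeta<1 .
\end{equation}

The left side of (\ref{add}) is at most $6$. So we may assume $d'd''+\zeta\le C_0^{-j-1}$, with $C_0$ large, and by symmetry $d''\le d'$. Put $v'=P^{j+1}e'$ and $v''=P^{j+1}e''$. Since $\|Pe\|\le\|e\|/p$, the norm of $v''$ is small. By (\ref{mass}), the functions $f_*+r'v'+r''v''$ with $0\le r',r''\le1$ have integral at least $c/2$. Their norms are at most $C^{j+1}$, so the first two derivatives of $\nn$ are bounded by $C^{j+1}$ near them. Therefore
\[
\|\nn[f_*+v'+v'']-\nn[f_*+v']-\nn[f_*+v'']+f_*\|\le C^{j+1}d'd''.
\]
By (\ref{lin}), $\nn[P^jf]$ differs from $\nn[f_*+v'+v'']$ by at most $C^{j+1}(d'd''+\zeta)$. This proves (\ref{add}).
\end{proof}

We can now reduce Theorem \ref{main} to a condition on one finite system. Write $\rms h=(\E\|h\|^2)^{1/2}$ and $\Delta_k(\beta)=\rms{f_{k,\beta}-f_*}$.

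\begin{proposition}\label{crit}
There is $\eta_0(\sigma)>0$ with the following property, for every $Q\ge2$. If
\begin{equation}\label{hyp}
\Delta_k(\beta)\le\eta\qquad\text{and}\qquad w_k(\beta)\ge\eta^{-8}
\end{equation}
for some $k$, $\beta$ and $\eta\le\eta_0$, then (\ref{limit}) holds for some $\beta_c\in(0,\infty)$.
\end{proposition}

\begin{proof}
By (\ref{add}) with $j=0$, we have $\Delta_{k+i}\le C^i\eta$ as long as these numbers remain small. Let $f^{(1)},\dots,f^{(2^n)}$ be the densities of the level-$k$ blocks inside a block of level $k+n$. Sum (\ref{add}) over the tree between these levels, taking $j$ to be the depth. Since $d'$ and $d''$ are independent, there is $C_1\ge2$ such that
\begin{equation}\label{tele}
\max_{i\le n}\Delta_{k+i}\le C_1^n\eta,\qquad
\rms{f_{k+n,\beta}-f_*-\textstyle\sum_i\Lambda_n(f^{(i)})}\le C_1^n\eta^2 .
\end{equation}
We take $n=\lfloor c_1\log(1/\eta)\rfloor$ with $c_1=1/(4\log C_1)$. Then $C_1^n\le\eta^{-1/4}$, which ensures the required smallness.

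Set $\lambda=\max(2\rho,g/\sqrt2)<1$ and $a=\min(\frac1{20},\frac{c_1}4\log\frac1\lambda)$. Let $u=(x-\mu(0))f_*$ and $e_i=f^{(i)}-f_*$. By (\ref{spec}) and (\ref{mass}),
\[
\Lambda_n(f^{(i)})=\frac{P^ne_i-f_*\int P^ne_i}{\int P^nf^{(i)}}=\theta_iu+O(\rho^n\|e_i\|_a),\qquad|\theta_i|\le C(g/2)^n\|e_i\|_a ,
\]
with independent, identically distributed scalars $\theta_i$. H\"older's inequality gives $\|e\|_a\le\|e\|^{1-a}\|e\|_1^a$, so Lemma \ref{lc} yields $(\E\|e_i\|_a^2)^{1/2}\le C\eta^{1-a}$. Hence $\sum_i\theta_i$ has standard deviation at most $C(g/\sqrt2)^n\eta^{1-a}$. Its mean $t$ satisfies $|t|\le Cg^n\eta^{1-a}\le C\eta^{0.7}$. With (\ref{tele}) we obtain
\[
\rms{f_{k+n,\beta}-f_*-tu}\le C\lambda^n\eta^{1-a}+\eta^{7/4}\le C\eta^{1+3a}.
\]

The number $t$ is deterministic, so we can remove it by changing the temperature. For small $t$ and any probability density $f$, expanding the exponential gives
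\[
\|\nn[e^{-tx}f]-f+tu\|\le C\big(|t|\,\|f-f_*\|_a+t^2\|f\|_1\big).
\]
(The bound is trivial unless its right side is small.) For $f=f_{k+n,\beta}$ the right side has root mean square $O(\eta^{1.4})$. Put $\beta'=\beta(1+t/w_{k+n}(\beta))$. By (\ref{tilt}) and Lemma \ref{lc}, for small $\eta_0$,
\[
\Delta_{k+n}(\beta')\le\eta^{1+2a},\qquad w_{k+n}(\beta')\ge\tfrac12g^n\eta^{-8}.
\]
So (\ref{hyp}) holds for $(k+n,\beta',\eta^{1+c_2})$, where $c_2=\min(a,\frac{c_1}{10}\log g)$.

Iteration gives triples $(k_i,\beta_i,\eta_i)$ with $\sum\eta_i^{0.7}<\infty$ and $|\beta_{i+1}/\beta_i-1|\le C\eta_i^{0.7}/w_{k_{i+1}}(\beta_i)$. Thus $\beta_i\to\beta_c\in(0,\infty)$. For $k_i\le k\le k_{i+1}$ we have $\Delta_k(\beta_i)\le\eta_i^{3/4}$, and $w_k(\beta_i)\,|\beta_c/\beta_i-1|\to0$. A last application of (\ref{tilt}) and Lemma \ref{lc}, with arbitrary $A$, proves (\ref{limit}).
\end{proof}

\textit{Reaching the fixed point}- We now verify (\ref{hyp}) for large $Q$. The initial flow is described by a standard Brownian motion $W$. For $\tau>0$ and each dyadic interval $I\subseteq[0,1]$ of length $2^{-n}$, put $x_I=m+\tau g^nW(I)$, where $W(I)$ is the increment over $I$. Let $\Psi_\tau$ be the density of $x_{[0,1]}$ restricted to the event that all $x_I$ are positive.

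The variance of $x_I$ is $\tau^2(g^2/2)^n$, so $\sum_I\mathbb P(x_I\le0)<\infty$. The constraints are increasing in the increments, and Harris' inequality \cite{harris} gives $\int\Psi_\tau>0$. Splitting $[0,1]$ in two gives
\begin{equation}\label{flow}
B(\Psi_\tau,\Psi_\tau)=\Psi_{\tau\sqrt2/g}.
\end{equation}
Keeping only the constraints of depth at most $n$ gives the $n$-th iterate of $f\mapsto B(f,f)$, started from a half-line Gaussian of curvature $\tau^{-2}(2/g^2)^n$. For fixed $\tau\le1$, (\ref{super}) bounds the curvatures of these functions uniformly in $n$. Their limit $\Psi_\tau$ is therefore in $\cC$, and (\ref{flow}) extends this to all $\tau$. Note that $\Psi_\tau$ is bounded by a Gaussian.

Put $M=\log Q$ and $\beta^2=M/m$. For a block $b$ of level $j$, let
\[
y_b(S)=e^{-\beta H_b[S]}/\E Z_b,\qquad x_b(S)=-\frac{\log y_b(S)}{w_j}.
\]
We write $y(S)$ and $x(S)$ for the whole system. Let $\hat{\mathbb P}$ be the joint law of the disorder and $S$ with weight $y(S)$. Since $H_b[S]$ has variance $m(2^{j+1}-g^{j+1})$, the $x_b(S)$ are jointly Gaussian under $\hat{\mathbb P}$, with mean $m$ and variances
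\[
\tau_j^2=M(2^{j+1}-g^{j+1})/w_j^2\asymp M^{-1}(2/g^2)^j .
\]

\begin{lemma}\label{start}
If $Q\to\infty$ and $k=k(Q)$ is such that $\tau_k\to\tau\in(0,\infty)$, then $\E\|f_{k,\beta}-\nn[\Psi_\tau]\|\to0$.
\end{lemma}

\begin{proof}
The number of blocks and $w_k$ are polynomial in $M$. Call $S$ regular if $y_b(S)<e^{-\sqrt M}$ for every block $b$. By Markov's inequality, with probability tending to one no block has a state with $y_b>e^{\sqrt M}$. Also
\begin{equation}\label{union}
\hat{\mathbb P}\big(|\log y_b|\le\sqrt M\text{ for some }b\big)\le CM^{-1/2}\sum_{j\le k}2^{k-j}\tau_j^{-1}e^{-m^2/(8\tau_j^2)}\to0 ,
\end{equation}
since the sum is bounded. So the total weight $\sum y(S)$ of the irregular states tends to zero in probability.

Let $U=\sum_{S\text{ regular}}y(S)\,\gamma_{1/w_k}(\cdot-x(S))$. The terms of $S$ and $\tilde S$ are independent if they agree on no site. Otherwise let $b_1,\dots,b_r$ be the maximal blocks on which they agree. Then $y(\tilde S)=\tilde y\prod_iy_{b_i}(S)$, where $\tilde y$ is independent of all the energies of $S$. The sum of $\E\tilde y$ over the $\tilde S$ with this pattern is at most one, and for regular $S$ the product is at most $e^{-r\sqrt M}$. Hence
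\[
\mathrm{Var}\,U(x)\le\gamma_{1/w_k}(0)\,\E U(x)\sum_{r\ge1}\big(2^{k+1}e^{-\sqrt M}\big)^r=o(1)\,\E U(x).
\]
Since $\E U$ is dominated by a Gaussian density of bounded variance, $\E\|U-\E U\|\to0$.

At bounded depth the variables $x_b$ converge jointly to the $x_I$, because the interaction energies of the top levels contribute a variance $O(1/w_k)$. By the Gaussian bound used in (\ref{union}), the constraints below depth $n$ fail with a probability that is uniformly small for large $n$. So $\E U\to\Psi_\tau$ weakly. By (F1), $\E U$ is log-concave, and (F3) gives convergence in norm. Finally $Y=Z_k/\E Z_k\to\int\Psi_\tau>0$ in probability, and $X(S)=x(S)+\log Y/w_k$. This translation is negligible on the smoothing scale $w_k^{-1/2}$.
\end{proof}

Take any sequence $Q\to\infty$, and let $k$ be the first level with $\tau_k\ge1$. Along a subsequence $\tau_k\to\tau<\infty$, and then $\tau_{k+l}\to\tau'=\tau(\sqrt2/g)^l$ for each fixed $l$. By (\ref{flow}) and Theorem \ref{fixed} we can fix $l$ and $t$ with $\|\nn[e^{-tx}\Psi_{\tau'}]-f_*\|<\eta_0/2$. By Lemmas \ref{lc} and \ref{start} and (\ref{tilt}), condition (\ref{hyp}) with $\eta=\eta_0$ eventually holds along the subsequence, at level $k+l$ and inverse temperature $\beta(1+t/w_{k+l})$. Since the sequence was arbitrary, (\ref{hyp}) can be met for all large $Q$. This proves Theorem \ref{main}.

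\textit{Computation of the entropy}- We turn to Theorem \ref{thermo}, starting with the function $\Sigma$. Let $z$ be the sum of two independent samples from $\nn[e^{tx}f_*]$. The fixed point equation says that $g\mu(gt)$ is the mean of $z-1$ given $z>1$. A log-concave law has a nonincreasing mean residual life, so
\[
2\mu(t)-1\le g\mu(gt)\le2\mu(t).
\]
The limit defining $\Sigma$ is therefore uniform, and $\Sigma$ is continuous and nondecreasing. It satisfies $\mu-m\le\Sigma\le\mu$ and $\Sigma(gu)=(2/g)\Sigma(u)$. Since $\mu(t)\to\infty$ as $t\to\infty$, it is positive for $u>0$ and has the stated form.

Let $\mathcal S_k=\E\langle-\log G\rangle$. As in \cite{castellana}, switch on the interaction at level $k+1$ with a fraction $r\in[0,1]$ of its variance. Let $\mathcal S(r)$ be the resulting mean entropy, and put $R(r)=\E\sum_SG(S)^2$. Gaussian integration by parts gives $\partial_r\E\log Z=w_k(1-R)$. The quantity $\sum G^2=Z(2\beta)/Z(\beta)^2$ increases with $\beta$, so
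\[
\partial_r\mathcal S=(1-\beta\partial_\beta)\big[w_k(1-R)\big]\ge-w_k .
\]
Setting $\hat{\mathcal S}_k=\mathcal S_k-mw_k$, we get $\hat{\mathcal S}_{k+1}\ge2\hat{\mathcal S}_k$ and $\mathcal S(r)\ge2\hat{\mathcal S}_k$.

Let $\varrho$ be the log-concave density of Lemma \ref{lc} for the interpolating system. Its mean is $\mathcal S(r)+1$, and $R=2\int_0^\infty e^{-x}\varrho$. By (F4), $R(r)\le C/\mathcal S(r)$. The functions $\bar\varphi_k=2^{-k}(\E\log Z_k+mw_k)$ satisfy $\bar\varphi_k-\bar\varphi_{k+1}=2^{-k-1}w_k\int_0^1R\,dr$, so they decrease to $\varphi$. Summing over the levels gives
\begin{equation}\label{pressure}
0\le\bar\varphi_k-\varphi\le C2^{-k}\qquad\text{whenever }\hat{\mathcal S}_k\ge w_k .
\end{equation}

Now write $\beta=\beta_c(1-t/w_k)$, with $w_k$ evaluated at $\beta_c$. By Theorem \ref{main} and Lemma \ref{lc}, $\hat{\mathcal S}_k/w_k\to\mu(t)-m$ locally uniformly in $t$. So (\ref{pressure}) applies when $t$, and then $k$, are large. Integrate the identity
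\[
\partial_\beta\big[(\bar\varphi_k-\varphi)/\beta\big]=\big(s-2^{-k}\hat{\mathcal S}_k\big)/\beta^2
\]
over the ranges of $\beta$ that correspond to $[t-1,t]$ and $[t,t+1]$. Since $s$ is monotone, we obtain
\[
\Sigma(t-1)-C\le2^ks(\beta)/w_k\le\Sigma(t+1)+C .
\]
This holds for all large $t_0$, all $t\in[t_0,gt_0]$ and all $k\ge k(t_0)$, with $C$ independent of $t_0$. These values of $\beta$ cover a left neighborhood of $\beta_c$. Moreover $\Sigma(t\pm1)/\Sigma(t)\to1$ as $t\to\infty$, and $2^{-k}w_k\Sigma(t)=w_0\Sigma(w_0(1-\beta/\beta_c))$. Letting $t_0\to\infty$ gives the stated asymptotics. Since $s$ is nonnegative and nonincreasing, it is positive for $\beta<\beta_c$ and zero for $\beta\ge\beta_c$. This proves (a).

For the low-lying levels, use (\ref{intensity}) at $\beta_c$ and condition on the two halves. The numbers $-\log y_S$ equal $\beta_cH_{k+1}[S]$ up to a common shift. They are independent Gaussians of variance $2w$, with total intensity $e^zh(z/w)\,dz/w$. In probability,
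\[
h(0)\ge\big(\min(f',f_*)*\min(f'',f_*)\big)(1)\to(f_**f_*)(1)>0 .
\]
As a mixture of Gaussians of variance $2/w$, the function $h$ satisfies $h\le C\sqrt w$ and $|h'|\le C\sqrt{w\log w}\,h+1/w$. So $h(z/w)/h(0)\to1$ in probability, uniformly on $|z|\le w^{1/3}$. The expected number of points below this window is at most $e^{-w^{1/3}}$, and each point falls inside it with probability $O(w^{-1/6})$. After a shift by $\log(w/h(0))=O(\log w)$, the intensity converges to $e^zdz$ on every half-line bounded above. The Poisson limit theorem for independent rare events proves (b).

\textit{Conclusions}- For $1/2<\sigma<1$, Gaussian energies and large $Q$, the ideal glass transition of the hierarchical REM is controlled by the non-Gaussian fixed point of (\ref{RG}). The fixed point is not random. To linear order, sample-to-sample fluctuations of the effective temperature shrink by $g/\sqrt2$ at each level. This is the Harris criterion \cite{ABH} for the critical window $N^{-(1-\sigma)}$.

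The entropy exponent $\sigma/(1-\sigma)$ is smaller by one than the value implied by the fit in \cite{HREM}. In microcanonical terms it corresponds to the exponent $1/\sigma$ in place of $2-\sigma$, and the two agree to first order in $1-\sigma$. Those simulations used $Q=2$ and binomial energies, a case that our theorems do not cover. For Gaussian energies and $Q=2$, Proposition \ref{crit} reduces the problem to a finite-size condition, which we have not verified. We have not treated $\sigma\le1/2$, nor decided whether $\Theta$ is constant.

\end{document}
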